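\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

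\title{Self-concordant smoothing gives proximal quasi-Newton algorithms a dimension-free $\tO(\eps^{-1/4})$ complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\ell(Ax)+g(x)$, where $\ell$ is a convex loss with $L$-Lipschitz gradient and $g$ is any closed proper convex function. We smooth the proximal operators along the data matrix and let the smoothing parameter decrease adaptively. Started within distance $R$ of a solution, the resulting method solves the original problem to accuracy $\eps$ in $\tO((L\|A\|_F^2R^2/\eps)^{1/4})$ Newton steps. A step evaluates the smoothed proximal operators and solves two linear systems with low-rank structure. The bound does not depend on the dimensions, even through logarithms. For Lipschitz losses the order is $\eps^{-1/2}$. The best earlier dimension-free exponents known to us are $1/3$ and $2/3$. We prove that $1/4$ and $1/2$ are optimal among methods that evaluate proximal operators in batches of polynomial size. For a general smooth term whose Hessian is Lipschitz, and positive definite at the solution, we obtain global and locally quadratic convergence with an explicit count of linear solves. These results strengthen the convergence theory proposed by Adeoye and Bemporad for self-concordant smoothing.
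\end{abstract}

\noindent\textbf{2020 AMS Subject Classification:} 65K05; 90C06; 90C25; 49M15

\section{Introduction}
This paper is about the convex composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\rr^n}\ \calL(x)\coloneqq f(x)+g(x),
\end{equation}
in which $f$ measures the fit to data and $g$ is a closed proper convex regularizer. Our main case is $f(x)=\ell(Ax)$ with $A\in\rr^{m\times n}$. It includes sparse logistic regression, the sparse-group lasso and sparse deconvolution. We ask how many Newton steps, each costing a bounded number of linear solves, are needed when $m$ and $n$ are both very large.

Adeoye and Bemporad \cite{AB} proposed to take the metric and the step length of a proximal Newton or Gauss--Newton method from a self-concordant smoothing of $g$. Their main results \cite[Section 6]{AB} are a global convergence theorem without a rate, and local error recursions with a linear and a quadratic term. The smoothing parameter is fixed. They leave its adaptive choice, and explicit complexity estimates, as open questions. We answer both for a modified scheme. Remark~\ref{rem:example} shows that some modification is necessary.

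The known complexity bounds are of four kinds. First, gradient-type methods need $O(\eps^{-1/2})$ iterations for smooth losses and $O(\eps^{-1})$ for Lipschitz losses \cite{Nes05,BT,CP}. Second, interior-point methods depend logarithmically on $\eps$, but their iteration count grows as the square root of a dimension \cite{LS,LSZ}. Third, a Lipschitz Hessian allows $\tO(\eps^{-2/7})$ proximal Newton iterations \cite{MS}. Each of these minimizes a quadratic plus $g$, which for the lasso is again a lasso problem. Recent methods for this smoothness class that count linear solves attain $O(\eps^{-1/3})$ for smooth problems \cite{Doi} and $\tO(\eps^{-2/3})$ for constrained ones \cite{HH}. See also \cite{LST,ADS,NVV} for globally convergent nonsmooth Newton methods.

The fourth kind is the closest to ours. Suppose that $f$ is an average of scalar losses and that the rows of $A$ have norm at most one. Smoothing the losses and applying ball acceleration \cite{CJJ} gives the dimension-free bounds in the second row of Table~\ref{tab}. The exponent $1/3$ also appears as the gradient complexity of linear regression under a trace bound \cite{LZX}. We know of no better dimension-free bound on the number of linear solves for these classes of losses, even when $g=0$.

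\begin{table}[h]
\centering\small
\caption{Iterations to accuracy $\eps$, up to logarithms, for $f(x)=\frac1m\sum_i\ell_i(\ip{a_i}{x})$ with $\|a_i\|\le1$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Regularizer & $\ell_i'$ is $1$-Lipschitz & $\ell_i$ is $1$-Lipschitz\\
\midrule
First-order \cite{Nes05,BT,CP} & any & $(R^2/\eps)^{1/2}$ & $R/\eps$\\
Smoothing and ball acceleration \cite{CJJ} & none & $(R^2/\eps)^{1/3}$ & $(R/\eps)^{2/3}$\\
Theorem~\ref{thm:main} & any & $(R^2/\eps)^{1/4}$ & $(R/\eps)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Our main result is Theorem~\ref{thm:main}. Split $A=A_1+A_2$ in any way, and use only $A_1$ in the Newton matrices. After $O(N\ln^6N)$ Newton steps,
\begin{equation}\label{eq:intro}
\calL(x)-\min\calL\le 3200\,LR^2\Big(\frac{\|A_1\|_F}{N^2}+\frac{\|A_2\|}{N}\Big)^2 .
\end{equation}
The choice $A_1=0$ gives the accelerated first-order rate $N^{-2}$, and $A_1=A$ gives the rate $N^{-4}$. No strong convexity, Hessian continuity, separability or rank condition is assumed. Theorem~\ref{thm:local} treats general smooth $f$, and Theorem~\ref{thm:lower} is a matching lower bound for the rate $N^{-4}$.

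The proof rests on three observations.
\begin{enumerate}[label=\arabic*.]
\item Averaging a proximal operator over Gaussian perturbations shaped by $A_1$ makes the proximal subproblem generalized self-concordant. The bias is controlled by $\|A_1\|_F$ instead of the dimension.
\item The smoothed operators at two values of the smoothing parameter are jointly monotone, up to an error that is \emph{quadratic} in the difference of the values. The parameter can therefore decrease at every iteration.
\item Over $N$ proximal iterations, a typical step has length of order $N^{-1}$, but a typical change of step has length of order $N^{-3/2}$. Newton's method only has to correct the latter, so very little smoothing is needed.
\end{enumerate}

Several ingredients are borrowed. The outer iteration is a relaxed proximal method of multipliers \cite{Roc}, and the decrease of its residual is classical \cite{BL}. Second differences of iterates are also used to control extrapolated starting points in \cite{Super}, for smooth minimization. Smoothing a projection by convolution goes back at least to \cite{CM}. The local stability of Gaussian convolutions is used in \cite{BJLLS,JST}. Inequality \eqref{eq:cov} is applied as in the transportation formula of \cite{BSS}, and the inner loop is a form of iterative regularization \cite{Bak}.

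\paragraph*{Paper organization.} Section~\ref{sec:not} fixes the notation and a normal form of the problem. Section~\ref{sec:smooth} constructs the smoothing, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:struct} explains how to evaluate the smoothed operators. Section~\ref{sec:conv} proves the upper and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|e\|_H^2=\ip{He}{e}$ for $H\succeq0$. The closed proper convex functions on $\rr^d$ form the class $\Gamma_0(\rr^d)$, and $G^*$ is the conjugate of $G$. Constants in $O(\cdot)$ are absolute, and $\tO(X)$ means $O((1+X)\ln^{O(1)}(2+X))$. We work in real arithmetic.

A map $P\colon\rr^d\to\rr^d$ is \emph{firmly nonexpansive} if $\|Pw-Pw'\|^2\le\ip{Pw-Pw'}{w-w'}$ for all $w,w'$. We use the following facts from \cite{BC}. Proximal operators are firmly nonexpansive. The property is preserved by averaging and by $P\mapsto I-P$. The firmly nonexpansive maps are exactly the resolvents $(I+\mathcal M)^{-1}$ of maximal monotone operators $\mathcal M$. If $K$ is a skew-symmetric matrix, then $\mathcal M+K$ is also maximal monotone. Hence the equation
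\begin{equation}\label{eq:res}
z=P(c-Kz)
\end{equation}
has the unique solution $z=(I+\mathcal M+K)^{-1}c$, and both $z$ and $c-z$ are $1$-Lipschitz functions of $c$.

For square-integrable random vectors $X,Y$, applying $\ip ab\le\frac14\|a+b\|^2$ to the centered vectors gives
\begin{equation}\label{eq:cov}
\E\ip XY\le\ip{\E X}{\E Y}+\tfrac14\E\|X+Y-\E(X+Y)\|^2 .
\end{equation}

In Section~\ref{sec:conv} we rescale the optimality conditions of \eqref{eq:prob} to the form
\begin{equation}\label{eq:incl}
0\in\partial G(z)+Kz,\qquad G\in\Gamma_0(\rr^d),
\end{equation}
so that the following conditions hold for a given integer $N\ge3$.
\begin{enumerate}[label=\textbf{N.\arabic*},ref=N.\arabic*]
\item\label{n1} $K=K_1+K_2$, where $K_1,K_2$ are skew-symmetric, $\|K_1\|_F\le N$ and $\|K_2\|\le\frac12$.
\item\label{n2} Problem \eqref{eq:incl} has a solution $z^\star$ with $\|z^\star\|\le1$.
\end{enumerate}
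These conditions are in force up to and including Proposition~\ref{prop:path}. For $u\in\dom G$ put
\[
\gap(z,u)\coloneqq G(z)-G(u)+\ip{Ku}{z}.
\]
A point $z^\star\in\dom G$ solves \eqref{eq:incl} if and only if $\gap(z,z^\star)\ge0$ for all $z$. We fix the constants
\begin{equation}\label{eq:const}
\gamma=\frac1{300N\sqrt{\ln N}},\qquad \theta=\frac1{30N},\qquad \tau=\gamma^9,\qquad \Lambda=\lceil3\log_2(1/\gamma)\rceil .
\end{equation}

\section{Self-concordant regularization}\label{sec:smooth}
A convex $C^3$ function $\psi$ is \emph{$(M_\psi,2)$-generalized self-concordant} \cite{ST} if
\[
|\nabla^3\psi(h)[h',e,e]|\le M_\psi\|h'\|\,\nabla^2\psi(h)[e,e]\qquad\text{for all }h,h',e.
\]
We obtain such a function from an infimal convolution followed by a Gaussian convolution.

\begin{definition}[Smoothed proximal operator]
For $\mu>0$ let $\sigma=\mu/N$, and let $\xi$ be a standard Gaussian vector in $\rr^d$. Define
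\[
J_\mu(w)\coloneqq\prox_{G+\frac{\mu^2}2\|\cdot\|^2}(w)=\prox_{G/(1+\mu^2)}\Big(\frac w{1+\mu^2}\Big),\qquad
P_\mu(w)\coloneqq\E J_\mu(w+\sigma K_1\xi).
\]
Let $B_\mu(w)$ be the Jacobian at $h=0$ of the smooth map $h\mapsto P_\mu(w+K_1h)$, and let $H_\mu(w)\coloneqq K_1^\top B_\mu(w)$.
\end{definition}

We have $J_\mu=\nabla\varphi_\mu$, where $\varphi_\mu$ is the infimal convolution of $G^*$ with $\|\cdot\|^2/(2+2\mu^2)$. The map $P_\mu$ is firmly nonexpansive. We denote by $z(c,\mu)$ the solution of \eqref{eq:res} for $P=P_\mu$, and we call $v(c,\mu)\coloneqq c-z(c,\mu)$ the \emph{residual}.

\subsection{Self-concordance}
\begin{proposition}\label{prop:sc}
Fix $w$ and $\mu$, and write $B=B_\mu(w)$, $H=H_\mu(w)$ and $|e|^2=\|e\|^2+\|e\|_H^2$.
\begin{enumerate}
\item $H$ is symmetric, $0\preceq H\preceq N^2I$, $\|Be\|\le\|e\|_H$ for all $e$, and $\|(I+B)^{-1}\|\le2N$.
\item The function $\psi(h)=\frac12\|h\|^2+\E\varphi_\mu(w+K_1h+\sigma K_1\xi)$ is $(2\sqrt{\ln N}/\sigma,\,2)$-generalized self-concordant.
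\item If $w'=w+K_1h$ with $\|h\|\le4\gamma\mu$, then for all $e,e'$,
\[
|\ip{(H_\mu(w')-H)e}{e'}|\le\tfrac1{32}|e|\,|e'|,\qquad \|(B_\mu(w')-B)e\|\le\tfrac1{32}|e| .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The map $h\mapsto J_\mu(w+K_1h)$ is $N$-Lipschitz. Let $\Gamma(h)$ be its Jacobian, which exists almost everywhere. Then $\mathsf H(h)\coloneqq K_1^\top\Gamma(h)$ is the Hessian of the convex function $h\mapsto\varphi_\mu(w+K_1h)$. It is therefore symmetric almost everywhere, with $0\preceq\mathsf H\preceq N^2I$. Firm nonexpansiveness gives $\|\Gamma e\|^2\le\ip{\mathsf He}e$. Moreover,
\[
B_\mu(w+K_1h)=\E\Gamma(h+\sigma\xi),\qquad \nabla^2\psi(h)-I=H_\mu(w+K_1h)=\E\mathsf H(h+\sigma\xi).
\]

(i) The first three claims follow by taking expectations. Suppose $(I+B)e=b$. Pairing with $K_1e$ and using skew-symmetry gives $\|e\|_H^2=\ip{K_1e}b\le N\|e\|\|b\|$. Thus
\[
\|e\|\le\|e\|_H+\|b\|\le\tfrac12\|e\|+(\tfrac N2+1)\|b\|,
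\]
and $\|e\|\le(N+2)\|b\|\le 2N\|b\|$.

(ii) Let $\|h'\|=1$. Differentiating the Gaussian density gives
\[
\nabla^3\psi(h)[h',e,e]=\sigma^{-1}\E\big[\ip\xi{h'}\ip{\mathsf H(h+\sigma\xi)e}e\big].
\]
Put $t=2\sqrt{\ln N}\ge1$. The integral of $|\ip\xi{h'}|$ over the event $|\ip\xi{h'}|>t$ is at most $\exp(-t^2/2)=N^{-2}$. Splitting the expectation along this event bounds its absolute value by $t\ip{H_\mu(w+K_1h)e}e+\|e\|^2$. This is at most $t\,\nabla^2\psi(h)[e,e]$.

(iii) By (ii), $\ln\nabla^2\psi[e,e]$ changes by at most $8/300$ between $0$ and $h$. Since $\exp(8/300)-1\le1/32$, we get $\pm(H_\mu(w')-H)\preceq\frac1{32}(I+H)$, which is the first claim. Next,
\[
(B_\mu(w')-B)e=\E[(\omega-1)\Gamma(\sigma\xi)e],\qquad \omega=\exp\Big(\frac{\ip\xi h}\sigma-\frac{\|h\|^2}{2\sigma^2}\Big).
\]
By Cauchy--Schwarz, this vector has norm at most $(\exp(\|h\|^2/\sigma^2)-1)^{1/2}\|e\|_H$. The second claim follows because $\|h\|/\sigma\le1/75$.
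\end{proof}

\subsection{Bias and change of the smoothing parameter}
The next lemma shows that a small residual certifies accuracy for the unsmoothed problem. It allows any perturbation law, so it also covers sample averages.

\begin{lemma}\label{lem:gap}
Let $W$ be a random vector with mean $w$ and $\E\|W-w\|^2\le s^2$. Put $Z=J_\mu(W)$, $z=\E Z$, $a=(\E\|Z\|^2)^{1/2}$ and $v=w-z+Kz$. Then for every $u\in\dom G$,
\begin{equation}\label{eq:gap}
\gap(z,u)\le\ip v{z-u}+\tfrac14s^2+\mu^2(a\|u\|-a^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $V=W-Z$, so that $V-\mu^2Z\in\partial G(Z)$. Jensen's inequality, the subgradient inequality and \eqref{eq:cov} give
\[
G(z)-G(u)\le\E\ip{V-\mu^2Z}{Z-u}\le\ip{v-Kz}{z-u}+\tfrac14s^2+\mu^2(\ip zu-a^2).
\]
It remains to use $\ip{Kz}{z-u}=\ip{Ku}z$ and $\|z\|\le a$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $z=z(c,\mu)$ and $v=v(c,\mu)$ satisfy $\|v\|\le\mu^2$. Let $\mu'=\mu\exp(-s)$ with $0\le s\le\frac1{30}$. For any $c'$, the points $z'=z(c',\mu')$ and $v'=v(c',\mu')$ satisfy
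\[
\ip{z'-z}{v'-v}\ge\tfrac12\mu'^2\|z'-z\|^2-13s^2\mu^2 .
\]
\end{proposition}
\begin{proof}
Put $W=c-Kz+(\mu/N)K_1\xi$, $Z=J_\mu(W)$ and $V=W-Z$. Then $\E Z=z$ and $\E V=v-Kz$. Define $W',Z',V'$ from $(c',\mu')$ in the same way, using the same $\xi$.

By \ref{n1}, $\E\|W-\E W\|^2\le\mu^2$. So \eqref{eq:gap} with $u=z^\star$ gives $0\le(a+1)+\frac14+a-a^2$, where $a^2=\E\|Z\|^2$. Hence $a\le\frac52$.

Apply \eqref{eq:cov} to $Z'-Z$ and $V'-V$. The centered sum of these vectors is $(\mu'-\mu)K_1\xi/N$. Using the skew-symmetry of $K$ and then the monotonicity of $\partial G$, we obtain
\begin{align*}
\ip{z'-z}{v'-v}+\tfrac14(\mu-\mu')^2&\ge\E\ip{Z'-Z}{V'-V}\ge\E\ip{Z'-Z}{\mu'^2Z'-\mu^2Z}\\
&=\mu'^2\E\|Z'-Z\|^2-(\mu^2-\mu'^2)\E\ip{Z'-Z}Z\\
&\ge\tfrac12\mu'^2\E\|Z'-Z\|^2-\frac{(\mu^2-\mu'^2)^2}{2\mu'^2}a^2 .
\end{align*}
The subtracted term equals $2a^2\mu^2\sinh^2s\le12.6\,s^2\mu^2$. Finally, $(\mu-\mu')^2\le s^2\mu^2$ and $\E\|Z'-Z\|^2\ge\|z'-z\|^2$.
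\end{proof}

\section{A proximal quasi-Newton scheme}\label{sec:alg}
We first explain why we do not keep the iteration of \cite{AB}.

\begin{remark}\label{rem:example}
Algorithm 1 of \cite{AB} takes a damped Newton step for $f+g_s$, where $g_s$ smooths $g$. It then applies the proximal operator of $g$ in the metric $\nabla^2g_s$. The two metrics differ, so a fixed point need not be a solution. Let $n=1$, $f(x)=\frac12(x-1)^2$ and $g(x)=\frac12x^2$. The quadratic kernel with parameter $1$ gives $g_s(x)=\frac14x^2$, whose self-concordance constant is $0$. With step parameter $\alpha=1$, the Newton step sends every point to $2/3$, and the proximal step then returns $2/9$. The minimizers of $f+g$ and $f+g_s+g$ are $1/2$ and $2/5$. The standing assumptions of \cite{AB} hold here, so the local estimate stated there fails for this iteration. We use no result of \cite{AB} in our proofs.
\end{remark}

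As in \cite{AB}, the algorithms access first and second derivatives of the smoothing. We allow these to be inexact. An \emph{evaluation} at $(w,\mu)$ returns $\widehat P_\mu(w)$ and $\widehat B_\mu(w)$ with the following properties.
\begin{enumerate}[label=\textbf{E.\arabic*},ref=E.\arabic*]
\item\label{e1} $\|\widehat P_\mu(w)-P_\mu(w)\|\le\tau\mu$ and $\|\widehat B_\mu(w)-B_\mu(w)\|\le\tau$.
\item\label{e2} $\widehat P_\mu(w)=\E J_\mu(W)$ for some random vector $W$ with mean $w$ and $\E\|W-w\|^2\le2\mu^2$.
\end{enumerate}
The exact values satisfy both conditions.

\subsection{The quasi-Newton corrector}
Algorithm~\ref{alg:cor} tries to compute $z(c,\mu)$ from a prediction $\hat z$. It treats $K_2$ by fixed-point iteration and $K_1$ by Newton's method with a frozen Jacobian. Line~\ref{l:ridge} keeps the iterates in the region where Proposition~\ref{prop:sc}(iii) applies. A \emph{Newton step} is one execution of lines \ref{l:newton}--\ref{l:ridge}. The number of evaluations is at most twice the number of Newton steps.

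\begin{algorithm}[h]
\caption{\texttt{Correct}$(c,\mu,\hat z)$}\label{alg:cor}
\begin{algorithmic}[1]
\State $\zeta\gets\hat z$
\For{$i=1,\dots,\Lambda$}
\State $b\gets c-K_2\zeta$;\quad $B\gets\widehat B_\mu(b-K_1\hat z)$;\quad $M\gets I+K_1^\top B$;\quad $\zeta\gets\hat z$
\For{$j=0,\dots,\Lambda-1$}
\State $\zeta^+\gets\zeta-(I+B)^{-1}\big(\zeta-\widehat P_\mu(b-K_1\zeta)\big)$\label{l:newton}
\State $\zeta\gets\hat z+(M+\beta_j^2I)^{-1}M(\zeta^+-\hat z)$, where $\beta_j=4^{-j-1}N$\label{l:ridge}
\EndFor
\EndFor
\State $\bar z\gets\widehat P_\mu(c-K\zeta)$
\State \textbf{if} $\|\bar z-\zeta\|\le\gamma^3\mu$ \textbf{then return} $\bar z$ \textbf{else} report failure
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive step length and smoothing parameter}
Algorithm~\ref{alg:path} moves the center $c$ against the residual and predicts that the residual stays the same. A single step length $t$ controls both this move and the decrease of $\mu$. No objective values are needed.

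\begin{algorithm}[h]
\caption{\texttt{Prox-Path} (A proximal quasi-Newton algorithm with adaptive smoothing)}\label{alg:path}
\begin{algorithmic}[1]
\Require $G$, $K_1$, $K_2$, $N$ satisfying \ref{n1}--\ref{n2}
\State $c\gets0$;\quad $\bar z\gets0$;\quad $\mu\gets2/\gamma^2$
\While{$\mu^2>1/N$}
\State $\bar v\gets c-\bar z$;\quad let $\mathrm{trial}(t)$ denote \texttt{Correct}$(c-t\bar v,\ \mu\exp(-\theta t),\ \bar z-t\bar v)$
\If{$\mathrm{trial}(1)$ succeeds} $t\gets1$
\Else
\State $t\gets0$;\quad $t'\gets1$
\While{$t'-t>\gamma/4$}
\State $s\gets(t+t')/2$;\quad \textbf{if} $\mathrm{trial}(s)$ succeeds \textbf{then} $t\gets s$ \textbf{else} $t'\gets s$
\EndWhile
\EndIf
\State $c\gets c-t\bar v$;\quad $\mu\gets\mu\exp(-\theta t)$;\quad $\bar z\gets$ the point returned by $\mathrm{trial}(t)$
\EndWhile
\State \Return $\bar z$
\end{algorithmic}
\end{algorithm}

We show below that the accepted $t$ is always positive, so it comes from a successful trial.

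\section{Structured penalties}\label{sec:struct}
For problem \eqref{eq:prob}, the function $G$ will be $g(x)+\ell^*(y)$ up to scaling, translation and a linear term, and $\rank K_1=2p$ with $p=\rank A_1$. By Moreau's identity, a value of $J_\mu$ then costs one proximal evaluation of $g$ and one of $\ell$. Both matrices inverted in a Newton step are updates of rank at most $2p$ of a multiple of the identity.

\subsection{Separable terms}
Suppose that $g$ and $\ell$ are separable. Then $J_\mu$ acts coordinatewise. The $i$th coordinate of $P_\mu(w)$ is a one-dimensional Gaussian average around $w_i$, with standard deviation $\sigma$ times the norm of the $i$th row of $K_1$. Also $B_\mu(w)=DK_1$ for a diagonal matrix $0\preceq D\preceq I$, so the variable metric is diagonal, as in \cite{AB}.

For the $\ell_1$-norm, box constraints, and the squared and hinge losses, each coordinate of $J_\mu$ is piecewise affine. The averages are then explicit, because
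\[
\E(t+s\xi_1)_+=t\,\Phi(t/s)+s\,\Phi'(t/s)\qquad(s>0),
\]
where $\Phi$ is the normal distribution function. Given a rank factorization of $A_1$, the Woodbury identity reduces the cost of a Newton step to $O(\mathrm{nnz}(A)+(m+n)(p+1)^2)$ operations. For penalties on disjoint groups, the averages are taken group by group.

\subsection{General terms}
Without structure, an evaluation needs one batch of ordinary proximal evaluations.

\begin{proposition}\label{prop:mc}
Let $\xi_1,\dots,\xi_Q$ be independent standard Gaussian vectors in the range of $K_1$, and put $Z_i^\pm=J_\mu(w\pm\sigma K_1\xi_i)$. Then
\[
\widehat P=\frac1{2Q}\sum_i(Z_i^++Z_i^-),\qquad \widehat B=\frac1{2Q\sigma}\sum_i(Z_i^+-Z_i^-)\xi_i^\top
\]
satisfy \ref{e1}--\ref{e2} with probability at least $1-((\rank K_1+2)N^2+3)/(Q\tau^2)$.
\end{proposition}
\begin{proof}
The range of $K_1$ is the orthogonal complement of its kernel. Hence $\widehat P$ is unbiased, and so is $\widehat B$ by Gaussian integration by parts. Since $J_\mu$ is $1$-Lipschitz, $\E\|\widehat P-P_\mu(w)\|^2\le\mu^2/Q$ and
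\[
\E\|\widehat B-B_\mu(w)\|_F^2\le\E\big[\|K_1\xi_1\|^2\|\xi_1\|^2\big]/Q\le(\rank K_1+2)N^2/Q .
\]
For \ref{e2}, let $W$ be uniform on the $2Q$ sample points. Its mean is $w$. Its second central moment is a random variable with mean at most $\mu^2$ and variance at most $2\mu^4/Q$. Apply Chebyshev's inequality to the three quantities.
\end{proof}

By a union bound, batches of size polynomial in $N$ and $p$ make all $\tO(N)$ evaluations of a run valid with probability at least $1-1/N$.

\section{Convergence analysis}\label{sec:conv}
Throughout this section, all evaluations satisfy \ref{e1}--\ref{e2}. We begin with two lemmas on the corrector. Its linear systems are always nonsingular, by Proposition~\ref{prop:sc}(i) and \ref{e1}.

\begin{lemma}\label{lem:newton}
Let $z^\circ$ solve $z^\circ=P_\mu(b-K_1z^\circ)$, and suppose that $\|z^\circ-\hat z\|\le\varrho\coloneqq2\gamma\mu$. Then the loop over $j$ in Algorithm~\ref{alg:cor} ends with $\|\zeta-z^\circ\|\le4N\gamma^7\mu$.
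\end{lemma}
\begin{proof}
Take $B$, $H$ and $|\cdot|$ from Proposition~\ref{prop:sc} at $w=b-K_1\hat z$. Note that $\|e\|\le|e|\le2N\|e\|$. We show by induction that, before step $j$,
\begin{equation}\label{eq:ind}
|\zeta-z^\circ|\le8\beta_j\varrho,\qquad\|\zeta-\hat z\|\le2\varrho .
\end{equation}
This holds for $j=0$, and the case $j=\Lambda$ gives the lemma.

First suppose that step $j$ uses exact evaluations. Put $e=\zeta-z^\circ$, $e^+=\zeta^+-z^\circ$ and $\delta=1/32$. Let $\bar B$ be the average of $B_\mu(b-K_1\,\cdot\,)$ over the segment $[z^\circ,\zeta]$. Then $\zeta-P_\mu(b-K_1\zeta)=(I+\bar B)e$, and therefore
\[
(I+B)e^+=(B-\bar B)e .
\]
The segment lies within $4\gamma\mu$ of $\hat z$, so Proposition~\ref{prop:sc}(iii) applies along it. Pairing the identity with $K_1e^+$ gives $\|e^+\|_H^2\le\delta|e|\,|e^+|$. Taking norms in it gives $\|e^+\|\le\|e^+\|_H+\delta|e|$. Hence
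\[
|e^+|^2\le3\delta|e|\,|e^+|+2\delta^2|e|^2,
\]
which implies $|e^+|\le4\delta|e|\le\beta_j\varrho$.

Line~\ref{l:ridge} returns the minimizer $\zeta'$ of $q(y)=|y-\zeta^+|^2+\beta_j^2\|y-\hat z\|^2$. As $q$ is quadratic,
\[
q(\zeta')+|\zeta'-z^\circ|^2\le q(z^\circ)\le2\beta_j^2\varrho^2 .
\]
Thus $|\zeta'-z^\circ|\le\sqrt2\beta_j\varrho$ and $\|\zeta'-\hat z\|\le\sqrt2\varrho$. Since $8\beta_{j+1}=2\beta_j$, every point within Euclidean distance $\beta_j\varrho/(4N)$ of $\zeta'$ satisfies \eqref{eq:ind} for $j+1$. For $j<\Lambda$, this distance is at least $\gamma^7\mu/8$.

It remains to bound the effect of inexact evaluations on this step. By \eqref{eq:ind}, $\|\zeta-P_\mu(b-K_1\zeta)\|\le3(N+1)\varrho\le\mu$. The computed inverse of $I+B$ has norm at most $4N$ and error at most $8N^2\tau$. So $\zeta^+$ changes by at most $10N^2\tau\mu$. For $M=I+H$, the matrix in line~\ref{l:ridge} equals $I-\beta_j^2(M+\beta_j^2I)^{-1}$. It has norm at most $1$, and it changes by at most $N\tau$ when $M$ changes by at most $N\tau$. Also $\|\zeta^+-\hat z\|\le(\beta_j+1)\varrho\le\mu$. The total error is therefore at most $12N^2\tau\mu\le\gamma^7\mu/8$.
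\end{proof}

\begin{lemma}\label{lem:cor}
Let $z=z(c,\mu)$. If \texttt{Correct}$(c,\mu,\hat z)$ succeeds, then $\|\bar z-z\|\le\gamma^2\mu$. If $\|\hat z-z\|\le\gamma\mu$, then it succeeds.
\end{lemma}
\begin{proof}
Let $y=P_\mu(c-K\zeta)$ for the final $\zeta$. Then $y=z(c+K(y-\zeta),\mu)$, so $\|y-z\|\le\|K\|\|y-\zeta\|$. On success, $\|y-\zeta\|\le2\gamma^3\mu$. Hence $\|\bar z-z\|\le\tau\mu+4N\gamma^3\mu\le\gamma^2\mu$.

For the second claim, let $d_i$ be the value of $\|\zeta-z\|$ after $i$ passes of the outer loop. Suppose $d_i\le\gamma\mu$, which is true for $i=0$. The solution $z^\circ$ in Lemma~\ref{lem:newton} is $1$-Lipschitz in $b$, and it equals $z$ when $b=c-K_2z$. So in the next pass $\|z^\circ-z\|\le d_i/2$ and $\|z^\circ-\hat z\|\le2\gamma\mu$. The lemma gives $d_{i+1}\le d_i/2+4N\gamma^7\mu\le\gamma\mu$. It follows that $d_\Lambda\le\gamma^4\mu+8N\gamma^7\mu\le2\gamma^4\mu$. Therefore $\|\bar z-\zeta\|\le(1+\|K\|)d_\Lambda+\tau\mu\le\gamma^3\mu$.
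\end{proof}

\paragraph*{Global convergence.} The next proposition is the central estimate. Its proof shows that each iteration with $t<1$ uses up a fixed amount of a small potential.

\begin{proposition}\label{prop:path}
Algorithm~\ref{alg:path} stops after $O(N\ln^5N)$ Newton steps. Its output satisfies
\[
\gap(\bar z,u)\le\frac{3+2\|u\|^2}N\qquad\text{for all }u\in\dom G .
\]
\end{proposition}
\begin{proof}
For the current pair $(c,\mu)$, write $z=z(c,\mu)$, $v=v(c,\mu)$ and $E=\|v\|^2/\mu^2$. We maintain the invariants
\begin{equation}\label{eq:inv}
E\le\frac1{2N},\qquad\|\bar z-z\|\le\gamma^2\mu .
\end{equation}
Every value of $\mu$ that is tried satisfies $\mu^2\ge1/(2N)$. So the first invariant implies $\|v\|\le\mu^2$.

\emph{Initialization.} At the start, $v=-z$ and $\mu\ge1$. Since $\ip{-z}{z-z^\star}\le\frac14$, inequality \eqref{eq:gap} with $u=z^\star$ gives $a^2-a\le\frac12$. Hence $\|z\|\le a\le2=\gamma^2\mu$, and \eqref{eq:inv} holds.

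\emph{One iteration.} For $t\in[0,1]$ put $\mu_t=\mu\exp(-\theta t)$, $z_t=z(c-tv,\mu_t)$ and $v_t=v(c-tv,\mu_t)$. Let $t>0$, $\delta z=z_t-z$ and $\delta v=v_t-v$. Then $\delta z+\delta v=-tv$, so Proposition~\ref{prop:two} gives
\[
-t\ip v{\delta v}\ge\|\delta v\|^2+\frac1{4N}\|\delta z\|^2-13\theta^2t^2\mu^2 .
\]
Now expand $\|v+\delta v\|^2$ and use $1-\frac2t\le-\frac1{2t}-\frac12$. We get
\begin{align*}
\|v_t\|^2&\le\|v\|^2-\frac1{2t}\Big(\|\delta v\|^2+\frac{\|\delta z\|^2}N\Big)-\frac12\|\delta v\|^2+26\theta^2t\mu^2\\
&\le\Big(1-\frac t{3N}\Big)\|v\|^2-\frac12\|\delta v\|^2+26\theta^2t\mu^2 .
\end{align*}
The second line uses $t^2\|v\|^2\le(N+1)(\|\delta v\|^2+\|\delta z\|^2/N)$. By the choice of $\theta$, we have $\exp(2\theta t)(1-\frac t{3N})\le1-\frac t{4N}$ and $26\theta^2\exp(2\theta)\le\frac1{32N^2}$. Dividing by $\mu_t^2$ therefore gives
\begin{equation}\label{eq:ideal}
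\frac{\|v_t\|^2}{\mu_t^2}\le\Big(1-\frac t{4N}\Big)E+\frac t{32N^2}-\frac{\|v_t-v\|^2}{2\mu^2}\le\frac1{2N}.
\end{equation}

The algorithm moves along $\bar v$ instead of $v$. Since the residual is $1$-Lipschitz in $c$,
\begin{equation}\label{eq:pert}
\|v(c-t\bar v,\mu_t)-v_t\|\le t\gamma^2\mu .
\end{equation}
This increases the left side of \eqref{eq:ideal} by at most $t\gamma^2\le t/(32N^2)$. So the next value $E^+$ of the potential satisfies
\begin{equation}\label{eq:pot}
E^+\le\Big(1-\frac t{4N}\Big)E+\frac t{16N^2}-\frac{\|v_t-v\|^2}{2\mu^2}\le\frac1{2N}.
\end{equation}
Together with Lemma~\ref{lem:cor}, this shows that accepting any successful trial preserves \eqref{eq:inv}.

\emph{Short iterations.} Call an iteration short if $\mathrm{trial}(1)$ fails. The bisection then ends with a failed value $t'\in(t,t+\gamma/4]$. The prediction error of that trial equals $\|v(c-t'\bar v,\mu_{t'})-\bar v\|$. By Lemma~\ref{lem:cor}, it exceeds $\gamma\mu_{t'}\ge0.98\gamma\mu$. Using \eqref{eq:inv} and \eqref{eq:pert}, we get
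\[
\|v_{t'}-v\|\ge(0.98\gamma-2\gamma^2)\mu .
\]
We have $\|v_t\|\le\mu_t^2$, by \eqref{eq:ideal} if $t>0$ and by \eqref{eq:inv} if $t=0$. So Proposition~\ref{prop:two} applies between $t$ and $t'$, and
\[
\|v_{t'}-v_t\|^2\le(t'-t)^2\|v\|^2-2\ip{z_{t'}-z_t}{v_{t'}-v_t}\le(t'-t)^2(\|v\|^2+26\theta^2\mu^2)\le(\gamma\mu/4)^2 .
\]
Hence $\|v_t-v\|\ge\gamma\mu/2$. In particular $t>0$, and the subtracted term in \eqref{eq:pot} is at least $\gamma^2/8$.

\emph{Counting.} The parameter $\mu$ starts at $2/\gamma^2$ and stays above $(2N)^{-1/2}$. So at any time the sum $\Sigma$ of the accepted step lengths is $O(N\ln N)$. This bounds the number of iterations with $t=1$. Summing \eqref{eq:pot} bounds the number of short iterations by
\[
\frac8{\gamma^2}\Big(\frac1{2N}+\frac\Sigma{16N^2}\Big)=O(N\ln^2N).
\]
Each iteration makes $O(\ln N)$ trials, and each trial takes $\Lambda^2=O(\ln^2N)$ Newton steps.

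\emph{Accuracy.} The output is $\bar z=\widehat P_\mu(w)$, where $w=c-K\zeta$, $\|\bar z-\zeta\|\le\gamma^3\mu$ and $\mu^2\le1/N$. The vector $w-\bar z+K\bar z=(c-\bar z)+K(\bar z-\zeta)$ has norm at most $\mu^2+2\gamma^2\mu\le2\mu^2$. By \ref{e2} and Lemma~\ref{lem:gap}, for some $a\ge0$,
\[
\frac{\gap(\bar z,u)}{\mu^2}\le2(a+\|u\|)+\tfrac12+a\|u\|-a^2\le\tfrac32+3\|u\|+\tfrac14\|u\|^2\le3+2\|u\|^2 .\qedhere
\]
\end{proof}

We return to \eqref{eq:prob} and assume the following.
\begin{enumerate}[label=\textbf{A.\arabic*},ref=A.\arabic*]
\item\label{a1} $g\in\Gamma_0(\rr^n)$, and $\calL$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$, where $x_0$ and $R>0$ are given.
\item\label{a2} $f(x)=\ell(Ax)$, where $\ell\colon\rr^m\to\rr$ is convex and $A\ne0$.
\end{enumerate}
Write $\calL^\star=\calL(x^\star)$. For a splitting $A=A_1+A_2$, define
\[
\Delta_N\coloneqq\frac{\|A_1\|_F}{N^2}+\frac{\|A_2\|}N .
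\]
If $A_1$ is a best approximation of $A$ of rank at most $N^2$, then $\|A_2\|\le\|A\|_F/N$, and so $\Delta_N\le2\|A\|_F/N^2$. With this choice, the batch size in Proposition~\ref{prop:mc} is polynomial in $N$ alone.

\begin{theorem}\label{thm:main}
Suppose that \ref{a1}--\ref{a2} hold, and let $N\ge3$. With the scaling and restarts given in the proof, Algorithm~\ref{alg:path} has the following guarantees.
\begin{enumerate}
\item If $\ell$ is $S$-Lipschitz, then $O(N\ln^5N)$ Newton steps give $x$ with $\calL(x)-\calL^\star\le20\,SR\,\Delta_N$. In particular, accuracy $\eps$ takes $\tO\big((S\|A\|_FR/\eps)^{1/2}\big)$ steps.
\item If $\nabla\ell$ is $L$-Lipschitz, then $O(N\ln^6N)$ Newton steps give $x$ with $\calL(x)-\calL^\star\le3200\,LR^2\Delta_N^2$. In particular, accuracy $\eps$ takes $\tO\big((L\|A\|_F^2R^2/\eps)^{1/4}\big)$ steps.
\item In the setting of (ii), suppose that $\calL(x)-\calL^\star\ge\frac\rho2\dist(x,\argmin\calL)^2$ for all $x$, and that $\Delta_N\le\frac1{160}\sqrt{\rho/L}$. Then for every $k\ge1$, $O(kN\ln^6N)$ Newton steps give $x$ with $\dist(x,\argmin\calL)\le2^{-k}R$. In particular, each halving takes $\tO\big((L\|A\|_F^2/\rho)^{1/4}\big)$ steps.
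\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Psi(x,y)=g(x)+\ip{Ax}y-\ell^*(y)$. Since $\ell$ is finite, there is $y^\star\in\partial\ell(Ax^\star)$ such that $(x^\star,y^\star)$ is a saddle point of $\Psi$. Suppose we know $y_0$ and $S>0$ with $\|y_0-y^\star\|\le S$. Identify $z=(z_1,z_2)$ with $(x,y)=(x_0+\sqrt2Rz_1,\ y_0+\sqrt2Sz_2)$. Put $\chi=1/(4RSN\Delta_N)$ and
\[
G(z)=\chi\big(g(x)+\ell^*(y)+\ip{Ax}{y_0}-\ip{Ax_0}y\big),\qquad
K_i=2\chi RS\begin{pmatrix}0&A_i^\top\\-A_i&0\end{pmatrix}\quad(i=1,2).
\]
Then \ref{n1} holds. If $u$ corresponds to $(x',y')$, expanding the bilinear terms gives
\[
\gap(z,u)=\chi\big(\Psi(x,y')-\Psi(x',y)\big).
\]
So the saddle point solves \eqref{eq:incl}, and \ref{n2} holds. By Proposition~\ref{prop:path}, one run returns $(x,y)\in\dom g\times\dom\ell^*$ such that, for all $(x',y')\in\dom g\times\dom\ell^*$,
\begin{equation}\label{eq:pd}
\Psi(x,y')-\Psi(x',y)\le4RS\Delta_N\Big(3+\frac{\|x'-x_0\|^2}{R^2}+\frac{\|y'-y_0\|^2}{S^2}\Big).
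\end{equation}
For $x'=x^\star$ and $y'\in\partial\ell(Ax)$, the left side is at least $\calL(x)-\calL^\star$.

(i) All subgradients of $\ell$ have norm at most $S$. Take $y_0=0$ in \eqref{eq:pd}.

(ii) The function $\ell^*$ is $1/L$-strongly convex. So \eqref{eq:pd} at $(x^\star,y^\star)$ gives $\|y-y^\star\|^2/(2L)\le20RS\Delta_N$. In other words,
\[
\|y-y^\star\|\le(\bar SS)^{1/2},\qquad\text{where }\bar S\coloneqq40LR\Delta_N .
\]
Start with $y_0=\nabla\ell(Ax_0)$ and $S=N^2\bar S$. This is admissible because $\|A\|\le N^2\Delta_N$. After each run, replace $(y_0,S)$ by $(y,(\bar SS)^{1/2})$ and keep $(x_0,R)$. After $O(\ln N)$ runs we have $\bar S\le S\le2\bar S$.

Run the algorithm once more, and let $\epsilon=\calL(x)-\calL^\star<\infty$ and $y'=\nabla\ell(Ax)$. Since $-A^\top y^\star\in\partial g(x^\star)$,
\[
\epsilon\ge\ell(Ax)-\ell(Ax^\star)-\ip{y^\star}{Ax-Ax^\star}\ge\|y'-y^\star\|^2/(2L).
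\]
Hence $\|y'-y_0\|^2\le2S^2+4L\epsilon$. Now \eqref{eq:pd} gives
\[
\epsilon\le24RS\Delta_N+\frac{16LR\Delta_N}S\,\epsilon\le24RS\Delta_N+\tfrac25\epsilon .
\]
Therefore $\epsilon\le40RS\Delta_N\le3200LR^2\Delta_N^2$.

(iii) By (ii), $\dist(x,\argmin\calL)^2\le6400LR^2\Delta_N^2/\rho\le R^2/4$. Restart from $x$ with $R/2$ in place of $R$.
\end{proof}

Table~\ref{tab} is the case $\|A\|_F^2\le m$, with $L=1/m$ or $S=1/\sqrt m$.

\paragraph*{Local convergence.} We now drop \ref{a2} and use the hypotheses on $f$ made in \cite{AB}, imposed at a solution of the original problem.
\begin{enumerate}[label=\textbf{A.\arabic*},ref=A.\arabic*,start=3]
\item\label{a3} $f$ is convex, $\nabla^2f$ is $L_f$-Lipschitz with $L_f>0$, and $\nabla^2f(x^\star)\succeq\rho I$ with $\rho>0$.
\end{enumerate}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\nabla^2f(x^\star)$, and let $\lambda_{n+1}=0$. Put $r=\rho/L_f$ and
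\[
N_\star\coloneqq\min_{0\le p\le n}\Big\{\Big(\frac{\lambda_1+\dots+\lambda_p}\rho\Big)^{1/4}+\Big(\frac{\lambda_{p+1}}\rho\Big)^{1/2}\Big\}.
\]
Starting from $R_0=R$, define radii and tolerances by
\[
(R_{k+1},\epsilon_k)=\begin{cases}\big(5R_k^2/r,\ 5R_k^2/(2r)\big)&\text{if }R_k\le r/10,\\[2pt]
\big((R_k^2-r^2/300)^{1/2},\ r^2/(600R_k)\big)&\text{otherwise.}\end{cases}
\]
Given $x_k$, let $H_k=\nabla^2f(x_k)+2L_fR_kI$. Use Theorem~\ref{thm:main}(iii) to compute a point $x_{k+1}$ within $\epsilon_k$ of
\begin{equation}\label{eq:sub}
x_k^+=\argmin_x\big\{\ip{\nabla f(x_k)}{x-x_k}+\tfrac12\|x-x_k\|_{H_k}^2+g(x)\big\}.
\end{equation}
This outer loop is a regularized proximal Newton method of a familiar type \cite{LSS,Mis}. The new part of the next theorem is the total number of linear solves, for arbitrary $g$.

\begin{theorem}\label{thm:local}
Suppose that \ref{a1} and \ref{a3} hold. Then $\|x_k-x^\star\|\le R_k$ for all $k$. After at most $300R^2/r^2$ outer iterations, the bounds $R_k$ converge quadratically to zero. For $\eps\le r/10$, the total number of Newton steps needed to reach $R_k\le\eps$ is
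\[
\tO(N_\star)\cdot\Big(\frac{R^2}{r^2}\ln\Big(2+\frac Rr\Big)+\ln\frac r\eps\Big).
\]
\end{theorem}
\begin{proof}
Assume $\|x_k-x^\star\|\le R_k$, and put $e=x_k^+-x^\star$, $s=\|e\|$ and $d=x_k^+-x_k$. We have $H_k\succeq2L_fR_kI$, and also $H_k\succeq\rho_kI$ with $\rho_k=\rho+L_fR_k$. Monotonicity of $\partial g$ gives
\begin{equation}\label{eq:mono}
\ip{\nabla f(x^\star)-\nabla f(x_k)-H_kd}e\ge0 .
\end{equation}
Writing $d=e+(x^\star-x_k)$, we obtain $\|e\|_{H_k}^2\le\frac52L_fR_k^2s$. Hence $s\le\min\{5R_k^2/(2r),\,5R_k/4\}$. If $R_k\le r/10$, this proves $s+\epsilon_k\le R_{k+1}$.

Suppose $R_k>r/10$. Integrating the Hessian along $[x^\star,x_k^+]$ gives
\[
\ip{\nabla f(x_k^+)-\nabla f(x^\star)}e\ge s\int_0^s(\rho-L_ft)_+\,dt\ge\tfrac12\rho s\min\{s,r\}.
\]
By \eqref{eq:mono}, the left side is at most
\[
\ip{\nabla f(x_k^+)-\nabla f(x_k)-H_kd}e\le\tfrac12L_f\|d\|^2s+L_fR_k(R_k^2-s^2-\|d\|^2)\le L_fR_k(R_k^2-s^2).
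\]
If $s\ge R_k/2$, these two estimates give $R_k^2-s^2\ge r^2/80$. Otherwise $R_k^2-s^2\ge\frac34R_k^2\ge r^2/150$. In both cases $R_{k+1}^2-s^2\ge r^2/300$, so again $s+\epsilon_k\le R_{k+1}$. This completes the induction. The second claim follows from the definition of $R_k$.

Up to a constant, \eqref{eq:sub} satisfies \ref{a2} with $A=H_k^{1/2}$ and $\ell(y)=\frac12\|y-Ax_k+A^{-1}\nabla f(x_k)\|^2$. Here $L=1$ and the growth constant is $\rho_k$. The $i$th eigenvalue of $H_k/\rho_k$ is at most $(\lambda_i+3L_fR_k)/\rho_k\le3\lambda_i/\rho$. With the best spectral truncation $A_1$, Theorem~\ref{thm:main}(iii) therefore applies with $N=O(N_\star)$.

Since $\|x_k-x_k^+\|\le3R_k$, iteration $k$ needs $\lceil\log_2(3R_k/\epsilon_k)\rceil$ halvings. While $R_k>r/10$, this number is $O(\ln(2+R/r))$. Afterwards $R_{k+1}\le R_k/2$, and it is $O(\ln(R_k/R_{k+1}))$. These terms telescope to $O(\ln(r/\eps))$, because $R_k>\eps$ implies $R_{k+1}>5\eps^2/r$.
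\end{proof}

\paragraph*{Optimality.} Consider randomized algorithms that know $A$ and access $\ell$ and $g$ in $T$ successive batches of at most $Q$ queries each. A query $(q,t)$ returns $\prox_{t\ell}(q)$, $\prox_{tg}(q)$ and a subgradient of $\ell$ at $q$. Computation between batches is unrestricted. By Proposition~\ref{prop:mc}, the methods of Theorem~\ref{thm:main}(i)--(ii) belong to this class, with $T=\tO(N)$ and $Q=N^{O(1)}$. The construction below combines an alternating chain in the style of \cite{WS} with a version, for sets, of the wall of \cite{BJLLS}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all $T,Q\ge1$ and every such algorithm, there is an instance of \ref{a1}--\ref{a2} with $L=1$ on which the output $x$ satisfies
\[
\calL(x)-\calL^\star\ge\frac{c_0\|A\|_F^2R^2}{T^4\ln(2QT)}
\]
with probability at least $\frac12$. For $1$-Lipschitz losses, the same holds with the bound $c_0\|A\|_FR/(T^2\sqrt{\ln(2QT)})$.
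\end{theorem}
\begin{proof}
Let $k=T+1$, $\omega=1/(4k)$, $n=k+\lceil32k^2\ln(12Qk^2)\rceil$, $A=I_n$ and $x_0=0$. Draw a uniformly random orthonormal system $u_1,\dots,u_k$. For $0\le j\le k$, put $s_j=u_1+\dots+u_j$ and $r_j=(k+1-j)\omega$. Let $\mathcal W^i$ be the convex hull of the closed balls with centers $s_j$ and radii $r_j$, $0\le j\le i$. Define the halfspaces
\[
\mathcal H_0=\{x:\ip{u_1}x\ge1\},\qquad\mathcal H_j=\{x:\ip{u_j-u_{j+1}}x\le\omega\}\quad(1\le j<k).
\]
For $b\in\{0,1\}$, let $C_b^i$ be the intersection of $\mathcal W^i$ with all $\mathcal H_j$ such that $j<i$ and $j\equiv b\pmod2$. This set depends only on $u_1,\dots,u_i$. It contains $s_i$, which is an interior point of $\mathcal W^i$.

Write $C_b=C_b^k$. Let $g$ be the indicator of $C_0$, and let $\ell$ be $\frac12\dist(\cdot,C_1)^2$ or $\dist(\cdot,C_1)$. Then $s_k$ is a minimizer, $\calL^\star=0$, and we take $R=\sqrt k$. A query can be answered from the projections of $q$ onto $C_0$ and $C_1$.

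\emph{Claim.} Let $i\not\equiv b\pmod 2$, and let $h^\perp$ denote the component of a vector $h$ orthogonal to $u_1,\dots,u_i$. If $|\ip{u_j}{q^\perp}|\le\omega\|q^\perp\|$ for all $j>i$, then $q$ has the same projection onto $C_b$ as onto $C_b^i$.

To prove this, let $y$ be the projection onto $C_b^i$, and let $\mathcal E$ be the span of $q,u_1,\dots,u_i$. Reflection across $\mathcal E$ preserves $C_b^i$ and fixes $q$, so $y\in\mathcal E$. Every $h\in\mathcal E$ satisfies $|\ip{u_j}h|\le\omega\|h^\perp\|$ for $j>i$. As $\|y^\perp\|\le r_0\le\frac12$, we get $y\in\mathcal H_j$ for all $j>i$. The halfspace $\mathcal H_i$ is not a constraint of $C_b$, so $y\in C_b$.

By the sum rule for normal cones, $q-y=h+h'$, where $h$ is normal to $\mathcal W^i$ at $y$ and $h'$ is normal at $y$ to the intersection of the halfspaces in $C_b^i$. We have $h'\in\mathcal E$, and hence $h\in\mathcal E$. For $j>i$,
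\[
\ip h{s_j}+r_j\|h\|\le\ip h{s_i}+\big((j-i)\omega+r_j\big)\|h\|=\ip h{s_i}+r_i\|h\|\le\ip hy .
\]
So $h$ is also normal to $\mathcal W^k$ at $y$. Thus $q-y$ is normal to $C_b$ at $y$, which proves the claim.

Now simulate the algorithm, answering batch $t$ with the sets $C_b^i$, where $i\in\{t-1,t\}$ and $i\not\equiv b$. In the simulation, the queries of batch $t$ depend only on $u_1,\dots,u_{t-1}$ and on the algorithm's own randomness. Likewise, the output $x$ does not involve $u_k$. Given $u_1,\dots,u_i$, each later $u_j$ is uniform on the unit sphere of a space of dimension at least $n-k$. So each inequality required by the claim fails with probability at most $2\exp(-(n-k)\omega^2/2)$ \cite[Lemma 2.2]{Ball}. The same is true of the inequality $|\ip{u_k}x|\le\omega\|x\|$. There are at most $3Qk^2$ inequalities, so all of them hold with probability at least $\frac12$. On this event, the simulation agrees with the true run.

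On the same event, we bound the error. If $x\notin C_0$, then $\calL(x)=\infty$. Otherwise $\ip{u_1}x\ge1$ and $\|x\|\le\sqrt k+\frac12\le k$, so $\ip{u_k}x\le\frac14$. Let $x'$ be the projection of $x$ onto $C_1$. Then
\[
\frac34\le\sum_{j=1}^{k-1}\ip{u_j-u_{j+1}}x\le\frac14+\Big\langle\sum_{j<k\text{ odd}}(u_j-u_{j+1}),\,x-x'\Big\rangle\le\frac14+\sqrt k\,\|x-x'\| .
\]
Therefore $\dist(x,C_1)\ge R/(2k)=\|A\|_FR/(2k\sqrt n)$. Since $n=O(T^2\ln(2QT))$, both bounds follow. Averaging over $u_1,\dots,u_k$ gives a fixed instance.
\end{proof}

\section{Conclusion}\label{sec:concl}
Self-concordant smoothing with an adaptive parameter solves regularized linear prediction problems in $\tO(\eps^{-1/4})$ Newton steps, for any convex regularizer and independently of the dimensions. The exponent is optimal when the loss and the regularizer are accessed through polynomial batches of proximal evaluations. For general smooth terms, the method gives global convergence and a quadratic outer rate with an explicit total cost.

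The results have limits. They count Newton steps, which cost more than gradient steps, and they require bounds such as $R$ and $L$ as input. The constants and logarithmic factors are large, and we have not tested the method numerically. The lower bound uses nonseparable functions, so a better exponent for separable problems such as the lasso remains possible.

\end{document}
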